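\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\one{\mathbf 1}
\DeclareMathOperator{\Conf}{Conf}

\begin{document}

\title{The topology of the global minima of wide neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The locus $M$ of global minima of an overparameterized neural network usually has very high dimension. This does not tell us whether $M$ is connected, or whether it has holes. We show that both are governed by the widths of the layers. Suppose a feedforward net is trained on $d$ points and has one hidden layer of width at least $d$. If the earlier hidden layers have width at least two, and the later ones do not increase in width and are wider than the output, then $M$ is connected for generic labels. This holds for ReLU, tanh and sigmoid at any depth. Previous results for deep nets with a single wide layer required that layer to come first and the activation to be bijective. If the wide layer comes last and has width $h$, and the other hidden layers have width at least $m$, the homotopy groups of $M$ vanish through degree $\min(m-2,\,h-d)$. Neither bound can be improved. A bottleneck of width two between two wide layers makes $\pi_1(M)$ the pure braid group on $d$ strands.
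\end{abstract}
\maketitle

\section{Introduction}

Two independently trained copies of a neural net can usually be joined by a path along which the loss stays small \cite{draxler,garipov}. Which networks are guaranteed to behave this way is only partly understood. Cooper \cite{cooper} observed that for a net with $n$ parameters and $d$ data points, the locus $M$ of zero loss is a fiber of the map $H$ that records the $d$ predictions. Changing the labels selects a different fiber. For smooth nets and generic scalar labels, Sard's theorem then makes $M$ a manifold of dimension $n-d$. Here we use this point of view to decide when $M$ is connected, and to compute its homotopy groups in a range of degrees.

Connectivity for one hidden layer was studied in \cite{freeman,venturi}. For deep nets, the strongest results we know that apply to all minima are Nguyen's. He proved that sublevel sets are connected if the \emph{first} hidden layer has width $d+1$, the later widths strictly decrease, and the activation is a nondegenerate bijection of $\R$, such as leaky ReLU \cite{nguyen21}. This excludes ReLU, tanh and sigmoid. For ReLU, his result requires width $2d$ in \emph{every} hidden layer. For a wide layer in another position, he shows that the loss approaches its infimum in every valley, which leaves open whether there is only one valley \cite{nguyen19}. Results for narrower nets, such as \cite{kuditipudi,nbm}, join approximately those minima that satisfy further stability or feature conditions. We know of no earlier results on the higher homotopy groups of $M$ for nonlinear nets.

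One might guess that a large excess of parameters is what makes $M$ connected, and that $M$ loses all its holes as some layers become very wide. Both guesses turn out to be wrong. One layer of width $d$ gives connectivity, and each further neuron in that layer gives one further degree of connectivity, until a narrow layer elsewhere stops the process.

In Section \ref{general}, we treat nets of any architecture whose last hidden layer has width $h\ge d$. We show that through degree $h-d$, the homotopy groups of $M$ are those of the set of earlier parameters that keep the inputs distinct. In Section \ref{layers}, we study the layers of a feedforward net that come before and after a wide layer.

In Section \ref{feedforward}, we put these together to prove our main result, Theorem \ref{main}. It covers $M$ for generic labels, and the strict sublevel sets of any convex loss for all labels. We then find the holes that remain. Finally, we show that the width $d$ is asymptotically necessary even with one output: tanh nets of width $d-O(\sqrt d)$ have disconnected $M$ on an open set of data.

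\subsection{Assumptions}
The inputs $x_1,\dots,x_d\in\R^p$ are distinct, $d\ge2$, and the labels are the rows of $Y\in\R^{d\times\ell}$. The map $H:\R^n\to\R^{d\times\ell}$ sends the parameters to the matrix of predictions, and
$$L=|H-Y|^2,\qquad M=L^{-1}(0)=H^{-1}(Y).$$
\emph{Generic} labels are those outside a closed set of measure zero. The output layer is affine. It has no bias in \cite{nguyen21}, so our width $d$ corresponds to the width $d+1$ there.

The activation $\sigma$ is continuous, is not a polynomial, and is definable in a fixed o-minimal expansion of the real field \cite{dries}. We also assume one of the following.
\begin{itemize}
\item[(a)] $\sigma$ is a \emph{ramp}: it is strictly increasing on an open interval $J$, possibly unbounded, and constant on each component of $\R\setminus J$.
\item[(b)] $\sigma$ is not constant on any open interval.
\end{itemize}
ReLU, leaky ReLU, softplus, tanh, sigmoid and Cooper's smooLU are ramps. GELU and SiLU satisfy (b). All are definable, by \cite{speissegger}.

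\subsection{Acknowledgements}
Perturbing the labels to make $M$ a well-behaved fiber of $H$ is the idea of \cite{cooper}. The use of spare neurons, and of a wide layer followed by narrowing ones, comes from \cite{venturi,nguyen19,nguyen21}. The topological tools in Section \ref{tools} are standard.

\section{Topology of the loss landscape - general case}\label{general}

\subsection{Tools from topology}\label{tools}
A space is \emph{$k$-connected} if it is nonempty and every map to it from $S^i$, $0\le i\le k$, extends over the disk. Thus $(-1)$-connected means nonempty and $0$-connected means path connected. A map is \emph{$k$-connected} if at every base point it is bijective on $\pi_i$ for $i<k$ and surjective on $\pi_k$. The source of a $(k+1)$-connected map to a $k$-connected space is $k$-connected. We use five facts.

\begin{itemize}
\item[(F1)] Let $B$ be open in a Euclidean space and $E\subset B\times\R^N$ be open. If every fiber of $E\to B$ is $k$-connected, then $E\to B$ is $(k+1)$-connected. In particular, nonempty convex fibers give a weak equivalence. This holds for any Serre microfibration \cite[Proposition 2.6]{grw}, extending a lemma of Weiss.

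\item[(F2)] Let $f:U_0\cup U_1\to V_0\cup V_1$ respect the two open covers. If the restrictions $U_0\to V_0$, $U_1\to V_1$ and $U_0\cap U_1\to V_0\cap V_1$ are $k$-connected, so is $f$ \cite[\S6.7]{dieck}. By induction and compactness, a map is therefore $k$-connected if it is so over each member of an open cover closed under nonempty finite intersections.

\item[(F3)] A union $U_0\cup U_1$ of open sets is weakly equivalent to the double mapping cylinder of $U_0\leftarrow U_0\cap U_1\to U_1$. For manifolds $P$ and $O$, the double mapping cylinder of $P\leftarrow O\times P\to O$ is the join $P*O$. It is $k$-connected if $k\ge0$, $P$ is $(k-1)$-connected and $O$ is nonempty \cite{dieck,milnor}.

\item[(F4)] Let $F\subset F'$, and let $\rho_r:F'\to F'$, $0<r\le1$, be a continuous family with $\rho_1=\mathrm{id}$ and $\rho_r(F)\subset F$. If each compact subset of $F'$ is carried into $F$ by some $\rho_r$, then $F\subset F'$ is a weak equivalence. Indeed, the family deforms any map $(D^i,S^{i-1})\to(F',F)$ into $F$.

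\item[(F5)] If $H$ is continuous and definable, its target has a finite definable partition over each piece of which $H$ is homeomorphic to the projection of a product. This is Hardt's triviality theorem \cite[Chapter 9]{dries}. It takes the place of Sard's theorem for us, because it also controls the fibers at infinity.
\end{itemize}

\begin{definition}
A continuous map $\Psi$ is \emph{$k$-full} if $\Psi^{-1}(N)\to N$ is $(k+1)$-connected for every open subset $N$ of its target.
\end{definition}

A composition of $k$-full maps is $k$-full. By (F2), so is the product of a $k$-full map with an identity map. Again by (F2), a map to a product of intervals is $k$-full as soon as the preimage of every nonempty relatively open box is $k$-connected.

\subsection{The effect of a wide last layer}
Consider a net whose last hidden layer is fully connected and has width $h\ge d$. The part of the net before that layer may have any architecture. It has parameters $\eta$ in a Euclidean space and sends $x_i$ to a vector $z_i(\eta)$, which we assume is continuous and definable in $\eta$. Let
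$$B=\{\eta: z_1(\eta),\dots,z_d(\eta)\text{ are distinct}\}.$$

\begin{theorem}\label{anyarch}
For generic labels, the projection $M\to B$ is $(h-d+1)$-connected. In particular $M$ and $B$ have the same components, and the same homotopy groups through degree $h-d$.
\end{theorem}

A neuron of the last hidden layer with weights and bias $u=(w,\beta)$ has the vector of values
$$\varphi_\eta(u)=\big(\sigma(w\cdot z_i(\eta)+\beta)\big)_{i=1}^d\in\R^d.$$
Write $\one$ for a vector of ones, and identify $\R^{d\times\ell}$ with $\R^d\otimes\R^\ell$. Then
$$H=\sum_{j=1}^h\varphi_\eta(u_j)\otimes a_j+\one\otimes b,\qquad a_j,b\in\R^\ell.$$

{\bf Heuristic:} Where the vectors $\varphi_\eta(u_j)$ span $\R^d/\R\one$, the solutions $(a,b)$ form an affine space and contribute no topology. For $h$ vectors in a space of dimension $d-1$, failing to span is a condition of codimension $h-d+2$, which disks of dimension $h-d+1$ can avoid.

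This count fails for ReLU, where the rank drops on open sets. The proof instead adds one neuron at a time.

\begin{lemma}\label{join}
Let $V$ be a finite-dimensional vector space, $K\subset V$ a subspace of codimension $c$, and $\varphi:\R^q\to V$ a continuous map whose image spans $V/K$. Let $C\subset V\otimes\R^e$ be nonempty, open, convex, and invariant under translation by $K\otimes\R^e$. Then for $h\ge c$ the set
$$S_h(C)=\Big\{(u_j,a_j)_{j=1}^h\in(\R^q\times\R^e)^h:\ \sum_j\varphi(u_j)\otimes a_j\in C\Big\}$$
is $(h-c-1)$-connected.
\end{lemma}

\begin{proof}
We use induction on $h$, for all $K$ and $C$ at once. If $c=0$, then $C=V\otimes\R^e$ and $S_h(C)$ is a Euclidean space. This includes the case $h=0$. So let $c\ge1$, and put $k=h-c-1$.

For $u\in\R^q$ let $C_u=C+\varphi(u)\otimes\R^e$. Forgetting $a_h$ maps $S_h(C)$ onto the open set
$$E=\{(u,\xi):\xi\in S_{h-1}(C_u)\},$$
with convex fibers. By (F1) it suffices to show that $E$ is $k$-connected.

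The open set $O=\{u:\varphi(u)\notin K\}$ is nonempty. Let $E_O$ be the part of $E$ over $O$. For $u\in O$, the inductive hypothesis applies to $C_u$ and the subspace $K+\R\varphi(u)$, which has codimension $c-1$. Hence the fibers of $E_O\to O$ are $k$-connected. If $k=-1$, this shows that $E$ is nonempty and we are done.

Suppose $k\ge0$. By (F1), $E_O\to O$ is $(k+1)$-connected. By induction, $P=S_{h-1}(C)$ is $(k-1)$-connected. We have $C\subset C_u$ for all $u$, with equality if $u\notin O$. So $E$ is the union of the open sets $\R^q\times P$ and $E_O$, which meet in $O\times P$. Consider the projections
$$\begin{array}{ccccc}
\R^q\times P&\longleftarrow&O\times P&\longrightarrow&E_O\\
\downarrow&&\|&&\downarrow\\
P&\longleftarrow&O\times P&\longrightarrow&O.
\end{array}$$
The vertical maps are $(k+1)$-connected, so by (F2) the induced map of double mapping cylinders is too. By (F3), its source is weakly equivalent to $E$, and its target $P*O$ is $k$-connected.
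\end{proof}

Given a nonempty open convex set $C\subset\R^{d\times\ell}$, call a tuple $(z_1,\dots,z_d)$ \emph{admissible} if some matrix in $C$ has equal $i$th and $j$th rows whenever $z_i=z_j$. Tuples of distinct points are admissible. Removing coincidences preserves admissibility, so it is an open condition. Let $B_C$ be the set of $\eta$ for which $(z_i(\eta))$ is admissible.

\begin{proposition}\label{wide}
The projection $H^{-1}(C)\to B_C$ is $(h-d+1)$-connected.
\end{proposition}

\begin{proof}
Fix $\eta$, and let $V\subset\R^d$ consist of the vectors with $v_i=v_j$ whenever $z_i(\eta)=z_j(\eta)$. One-hidden-layer nets with a continuous nonpolynomial activation can interpolate any values at finitely many distinct points \cite[Theorem 5.1]{pinkus}. So the image of $\varphi_\eta$ spans $V$.

The set $C\cap(V\otimes\R^\ell)$ is nonempty exactly when $\eta\in B_C$. In particular, $H^{-1}(C)$ projects into $B_C$. For $\eta\in B_C$, forgetting $b$ maps the fiber over $\eta$ onto
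$$S_h\big((C\cap(V\otimes\R^\ell))+\one\otimes\R^\ell\big),$$
with convex fibers. Apply Lemma \ref{join} with $K=\R\one$, for which $c\le d-1$. The fiber over $\eta$ is $(h-d)$-connected, and (F1) finishes the proof.
\end{proof}

It remains to pass from open sets to the exact locus $M$. This is where we perturb the labels.

\begin{lemma}\label{generic}
For generic $Y$ and every small enough open ball $C$ centered at $Y$, the inclusion $M\subset H^{-1}(C)$ is a homotopy equivalence, and every matrix in $C$ has distinct rows.
\end{lemma}

\begin{proof}
Exclude the matrices with two equal rows, and the boundaries of the pieces in (F5). Together these form a closed definable set of dimension less than $d\ell$. A small ball $C$ around any other $Y$ avoids this set and lies in one piece. So $H^{-1}(C)\cong C\times M$, with $M$ corresponding to $\{Y\}\times M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{anyarch}]
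For $C$ as in Lemma \ref{generic} we have $B_C=B$. Now apply Proposition \ref{wide}.
\end{proof}

Lemma \ref{generic} uses only that $H$ is continuous and definable, so it applies to all the nets below.

\section{Feedforward neural nets can move points freely}\label{layers}

A feedforward net with $T$ hidden layers has widths $h_0=p,h_1,\dots,h_T,h_{T+1}=\ell$. Its parameters are $\theta_t=(W_t,b_t)\in\R^{h_{t-1}\times h_t}\times\R^{h_t}$ for $1\le t\le T+1$. Let $A_0$ be the matrix with rows $x_i$, and put
$$Z_t=A_{t-1}W_t+\one b_t^\top,\qquad A_t=\sigma(Z_t),\qquad H=Z_{T+1}.$$

\subsection{Layers before the wide layer}
These layers only have to keep the data points apart.

\begin{lemma}\label{separate}
Fix $C$ and an admissible tuple $z_1,\dots,z_d\in\R^q$. The set $F$ of $(W,b)\in\R^{q\times m}\times\R^m$ for which the tuple $(\sigma(W^\top z_i+b))_i$ is admissible is $(m-2)$-connected.
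\end{lemma}

\begin{proof}
First suppose $\sigma$ satisfies (b). For $z_i\ne z_j$, let
$$Q_{ij}=\{(w,\beta)\in\R^{q+1}:\sigma(w\cdot z_i+\beta)=\sigma(w\cdot z_j+\beta)\}.$$
The two arguments of $\sigma$ can be varied independently, so the definable set $Q_{ij}$ has empty interior. A point outside $F$ must create a new coincidence, so it lies in some product $Q_{ij}^m$. By cell decomposition, the complement of the open set $F$ lies in finitely many $C^1$ submanifolds of codimension at least $m$. In particular $F$ is nonempty.

Given a smooth map $S^k\to F$ with $k\le m-2$, extend it smoothly over the disk in the ambient space. The translation vectors that make this disk meet one of the submanifolds have measure zero, by counting dimensions. So a small translation moves the disk into $F$, while its boundary stays in $F$ throughout. Thus $F$ is $(m-2)$-connected.

Now let $\sigma$ be a ramp. Let $F'\supset F$ be the set on which $(W^\top z_i+b)_i$ is admissible. The argument above, with the identity in place of $\sigma$, shows that $F'$ is $(m-2)$-connected. Choose $v_0\in J$ and let
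\begin{equation}\label{shrink}
\rho_r(W,b)=\big(rW,\ rb+(1-r)v_0\one\big).
\end{equation}
This replaces each argument $v$ of $\sigma$ by $v_0+r(v-v_0)$. For $v<v'$, we have $\sigma(v)\ne\sigma(v')$ exactly when $(v,v')$ meets $J$. The replacement maps $J$ into itself, so it preserves this property. Hence $\rho_r$ preserves $F$, and it clearly preserves $F'$. On a compact subset of $F'$, a small $r$ puts all the arguments in $J$, where $\sigma$ is injective. By (F4), $F\subset F'$ is a weak equivalence.
\end{proof}

\begin{corollary}\label{front}
Let $k\ge0$ and $1\le s\le T$. If $h_t\ge k+2$ for $1\le t<s$ and $h_s\ge d+k$, then the map $(\theta_1,\dots,\theta_{s+1})\mapsto Z_{s+1}$ is $k$-full.
\end{corollary}

\begin{proof}
Let $C\subset\R^{d\times h_{s+1}}$ be nonempty, open and convex. Let $B_t$ be the open set of $(\theta_1,\dots,\theta_t)$ for which the rows of $A_t$ are admissible. Then $B_0$ is a point. A layer never removes a coincidence, so $B_t$ projects into $B_{t-1}$. For $t<s$ the fibers are $k$-connected by Lemma \ref{separate}. By (F1) and induction, $B_{s-1}$ is $k$-connected. Proposition \ref{wide}, applied to the net with output $Z_{s+1}$, shows that $Z_{s+1}^{-1}(C)$ is $k$-connected.
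\end{proof}

\subsection{Layers after the wide layer}
Corollary \ref{front} lets us treat $Z_{s+1}$ as a free variable. A narrowing layer passes this freedom on to the next layer.

\begin{lemma}\label{back}
Let $\sigma$ be a ramp, and let
$$G:\R^{d\times m}\times\R^{m\times e}\times\R^e\to\R^{d\times e},\qquad G(Z,W,b)=\sigma(Z)W+\one b^\top.$$
If $m>e$, then $G$ is $(m-e-1)$-full. If $m=e$, then the restrictions of $G$ to $\det W>0$ and to $\det W<0$ are $0$-full.
\end{lemma}

\begin{proof}
Let $I=\sigma(\R)$. Under $\sigma:\R^{d\times m}\to I^{d\times m}$, the preimage of a nonempty box is a nonempty box. So this map is $k$-full for every $k$, and it suffices to treat the map $(A,W,b)\mapsto AW+\one b^\top$ with $A\in I^{d\times m}$.

Let $F$ be the preimage of a nonempty open convex set $C$. Let $F'$ be the corresponding set with $A\in\R^{d\times m}$ unrestricted. When $m=e$, we impose the chosen sign of $\det W$ in both. Choose $\alpha$ in the interior of $I$ and put
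$$\rho_r(A,W,b)=\Big(rA+(1-r)\alpha\one\one^\top,\ \frac Wr,\ b-\frac{1-r}{r}\,\alpha W^\top\one\Big).$$
This preserves $AW+\one b^\top$ and the sign condition, and moves the entries of $A$ toward $\alpha$. By (F4), $F\subset F'$ is a weak equivalence.

If $m=e$, we can solve for $A$. So $F'$ is the product of $C$, $\R^e$, and a component of $GL_m(\R)$, and is path connected.

If $m>e$, forgetting $b$ is a weak equivalence from $F'$ to the set where $AW\in C+\one\otimes\R^e$. The transpose of $AW$ is the sum over $j$ of the $j$th row of $W$ tensored with the $j$th column of $A$. So Lemma \ref{join} applies with $V=\R^e$, $K=0$, $\varphi=\mathrm{id}$ and coefficients in $\R^d$. It shows that $F'$ is $(m-e-1)$-connected.
\end{proof}

\section{Topology of the loss landscape - feedforward case}\label{feedforward}

\subsection{High connectivity of $M$}
Consider a feedforward net of any depth, and single out a hidden layer $s$. If $s<T$, assume that $\sigma$ is a ramp.

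\begin{theorem}\label{main}
Let $k\ge0$, and suppose that
\begin{itemize}
\item[(i)] $h_t\ge k+2$ for $1\le t<s$,
\item[(ii)] $h_s\ge d+k$,
\item[(iii)] $h_t\ge h_{t+1}+k+1$ for $s<t\le T$.
\end{itemize}
Then $H$ is $k$-full. Consequently, $M$ is $k$-connected for generic labels, and for every convex loss $\Phi:\R^{d\times\ell}\to\R$, each nonempty set $\{\Phi\circ H<c\}$ is $k$-connected.

When $k=0$ and $s<T$, condition {\rm(iii)} can be weakened to $h_{s+1}\ge\dots\ge h_T>\ell$.
\end{theorem}

\begin{proof}
Write $H$ as the composition
$$\theta\mapsto(Z_{s+1},\theta_{s+2},\dots,\theta_{T+1})\mapsto(Z_{s+2},\theta_{s+3},\dots,\theta_{T+1})\mapsto\dots\mapsto Z_{T+1}.$$
The first map is $k$-full by Corollary \ref{front}, and the others are by Lemma \ref{back}. So $H$ is $k$-full, and $H^{-1}(C)$ is $k$-connected for every nonempty open convex $C$. Taking $C=\{\Phi<c\}$, or $C$ as in Lemma \ref{generic}, gives the two consequences.

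Now let $k=0$ and assume the weaker condition. We must show that the open set $U=H^{-1}(C)$ is connected. Let $\epsilon$ be a choice of signs for the determinants of the square matrices among $W_{s+2},\dots,W_{T+1}$. By the same factorization, the restriction of $H$ to parameters with these signs is $0$-full. So the corresponding subset $U_\epsilon\subset U$ is connected. The union of the finitely many $U_\epsilon$ is dense in $U$, so their closures in $U$ cover $U$. It suffices to find a point in all these closures.

Keep only $\ell$ neurons in each of the layers $s+1,\dots,T$. The prediction map of this smaller net, restricted to positive determinants, is again $0$-full, so its image meets $C$. Pad such a choice of parameters with zeros to obtain $\theta\in U$. Each square matrix under consideration now has rank at most $\ell$ and size greater than $\ell$. A singular matrix is a limit of matrices with either sign of determinant, so $\theta$ lies in the closure of every $U_\epsilon$.
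\end{proof}

\begin{remark}
Since $H$ is $k$-full, the theorem also applies to a nonconvex continuous loss $\Phi$. Through degree $k$, the set $\{\Phi\circ H<c\}$ has the homotopy groups of $\{\Phi<c\}$.
\end{remark}

\subsection{The holes in $M$}
Let $\Conf_d(\R^m)\subset\R^{d\times m}$ be the space of $d$-tuples of distinct points of $\R^m$. A bottleneck gives $M$ the low-degree topology of this space, however wide the other layers are.

\begin{theorem}\label{braid}
Let $\sigma$ be a ramp, and let the hidden widths be $h,m,h$ with $h\ge d$. For generic labels, the map $Z_2:M\to\Conf_d(\R^m)$ is $(h-d+1)$-connected. In particular:
\begin{itemize}
\item[(1)] if $m=1$, then $M$ has exactly $d!$ components;
\item[(2)] if $m=2$ and $h\ge d+1$, then $\pi_1(M)$ is the pure braid group on $d$ strands;
\item[(3)] if $m\ge3$ and $h\ge d+m-1$, then $\pi_{m-1}(M)\cong\mathbb Z^{d(d-1)/2}$.
\end{itemize}
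\end{theorem}

\begin{proof}
Let $B$ be the set of $(\theta_1,\theta_2)$ for which $A_2$ has distinct rows, and $B'$ the set for which $Z_2$ does. Our map factors as
$$M\to B\subset B'\to\Conf_d(\R^m).$$
The first map is $(h-d+1)$-connected by Theorem \ref{anyarch}. The inclusion is a weak equivalence by (F4), using the family \eqref{shrink} on $\theta_2$. The last map is $(h-d+1)$-connected by Corollary \ref{front} with $s=1$. Statements (1)--(3) follow from the corresponding classical facts about $\Conf_d(\R^m)$; see \cite{fadell}.
\end{proof}

So condition (i) of Theorem \ref{main} cannot be relaxed. Neither can (ii), for any of our activations. The next proposition extends to all degrees the rank obstruction that Nguyen \cite{nguyen21} used for connectedness.

\begin{proposition}
Consider one hidden layer of width $h\ge d-1$, with $p=\ell=d-1$. If the inputs are affinely independent, and so are the labels, then $M$ is not $(h-d+1)$-connected.
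\end{proposition}

\begin{proof}
Since the labels affinely span $\R^\ell$, the matrix $W_2$ has rank $\ell$ on $M$. The space of $h\times\ell$ matrices of rank $\ell$ retracts onto a Stiefel manifold, which is not $(h-\ell)$-connected. Choose a family $W$ of such matrices, parameterized by $S^{h-\ell}$, that is not null-homotopic. We lift it to $M$, up to a positive scalar.

A nonconstant continuous definable function is injective on some open interval $J$. Choose $\alpha\in\sigma(J)$ and put
$$A_1=\alpha\one\one^\top+\delta\,Y(W^\top W)^{-1}W^\top,\qquad W_2=W/\delta,\qquad b_2=-\alpha W^\top\one/\delta.$$
Then $A_1W_2+\one b_2^\top=Y$. For small $\delta>0$, all entries of $A_1$ lie in $\sigma(J)$ throughout the family. Put $Z_1=(\sigma|_J)^{-1}(A_1)$. By affine independence of the inputs, $Z_1$ determines $\theta_1$ continuously. The resulting sphere in $M$ bounds no disk, since its image under $W_2$ bounds none.
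\end{proof}

\subsection{Disconnected minima just below width $d$}
The last example has many outputs. With one output, a net of width $h$ has $n=h(p+2)+1$ parameters, and one might hope for connectivity at a width of order $d/p$. This fails, and perturbing the data does not help.

\begin{theorem}\label{islands}
Consider a tanh net with one hidden layer of width $h$, one output, and $p\ge2$. If
$$h+12\lceil\sqrt h\,\rceil+7p\le d\le hp,$$
then for a nonempty open set of data sets $(X,Y)$, the locus $M$ has at least $h!$ compact components.
\end{theorem}

For fixed $p$ and large $d$, we may take $h=d-12\lceil\sqrt d\,\rceil-7p$. Then $n/d$ tends to $p+2$, which can be as large as we like.

\begin{proof}
Write $\sigma=\tanh$. We first claim that for any $N$, the $6N+1$ functions
\begin{equation}\label{jets}
1,\qquad t^\alpha\sigma^{(\alpha+\gamma)}(\nu t)\qquad(1\le\nu\le N,\ \ \alpha,\gamma\ge0,\ \ \alpha+\gamma\le2)
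\end{equation}
are linearly independent. Suppose there is a nontrivial relation, and extend it meromorphically to $t\in\mathbb C$. Take the largest $\nu$ that occurs, and the highest derivative that occurs with this $\nu$. Its coefficient is a nonzero polynomial in $t$. For each odd prime $q>N$, the point $\sqrt{-1}\,\pi q/(2\nu)$ is a pole of $\sigma(\nu t)$, and not of $\sigma(\nu't)$ for $\nu'<\nu$. Comparing orders of poles, the polynomial vanishes at all these points, which is impossible.

Choose $6N+1$ distinct nonzero reals $t_i$ at which the functions \eqref{jets} have an invertible matrix of values. We can then prescribe both $\sum\lambda_i$ and the second order Taylor polynomials of
$$G_N(w,\beta)=\sum_i\lambda_i\sigma(wt_i+\beta)$$
at $(1,0),\dots,(N,0)$. Arrange that $\sum\lambda_i=0$ and that the Taylor polynomial at $(\nu,0)$ is $(w-\nu)^2+\beta^2$.

Now let $N=\lceil\sqrt h\,\rceil$, and for $w\in\R^p$ put
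$$g(w,\beta)=G_N(w_1,\beta)+G_N(w_2,\beta)+\sum_{r=3}^pG_1(w_r,\beta).$$
This has the form $\sum_i\lambda_i\sigma(w\cdot x_i+\beta)$ with $\sum\lambda_i=0$, where the $x_i$ are $12N+7p-12$ distinct points on the coordinate axes. It has a strict local minimum with value $0$ at each of the $N^2$ points
$$w=(\nu_1,\nu_2,1,\dots,1),\quad\beta=0,\qquad 1\le\nu_1,\nu_2\le N.$$
Choose $h$ of these points, and call them $u_1,\dots,u_h$.

On the line $x=t(1,N,0,\dots,0)$, the corresponding neurons are the functions $\sigma((\nu_1+N\nu_2)t)$. The integers $\nu_1+N\nu_2$ are distinct. By the claim, we can add $h+1$ inputs on this line so that the vectors of values $\one,\varphi(u_1),\dots,\varphi(u_h)$ are linearly independent. Add arbitrary further inputs until there are $d$, and give all the added inputs $\lambda_i=0$. Call this set of inputs $X^0$.

Let $\theta^0$ have hidden neurons $u_j$, output weights $1$ and output bias $0$, and let $Y^0=H(\theta^0)$. For $\theta=(u'_j,a_j,b)$ near $\theta^0$,
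$$\lambda\cdot H(\theta)=\sum_j a_j\,g(u'_j)\ge0=\lambda\cdot Y^0,$$
with equality only if $u'_j=u_j$ for all $j$. So $H(\theta)=Y^0$ forces $u_j'=u_j$, and then $\theta=\theta^0$ by linear independence. Thus $\theta^0$ is isolated in its fiber.

Choose a closed ball $D$ around $\theta^0$ that contains no other point of the fiber, and whose $h!$ images under permutations of the neurons are disjoint. By compactness, $M$ misses $\partial D$ for all data near $(X^0,Y^0)$.

Madden and Thrampoulidis \cite{madden} show that for a nonpolynomial analytic activation, with zero biases and nonzero output weights, the Jacobian of $H$ in the first-layer weights has rank $\min(hp,d)$ for generic inputs and weights. Since $d\le hp$, analyticity shows that $DH$ has rank $d$ on a dense set of pairs $(X,\theta)$. Choose such a pair $(X',\theta')$ close to $(X^0,\theta^0)$, and let $Y'$ be its vector of predictions. By the implicit function theorem, $M$ meets the interior of $D$ for all data near $(X',Y')$. For such data, $M\cap D$ is nonempty, compact, and both open and closed in $M$. So $D$ and each of its images contains a compact component.
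\end{proof}

\section{Discussion}

The dimension of $M$ is set by the total number of parameters, but its low-degree topology is set by the widths of individual layers. This fits several earlier observations. Fort and Jastrz\k{e}bski \cite{fort} and Benton et al.\ \cite{benton} found experimentally that several minima can be joined at once by higher-dimensional regions of low loss. Lin, Li and Wu \cite{lin} proved star-shaped connectivity statements for two-layer ReLU nets and linear nets. Theorem \ref{main} gives an exact statement of this kind for deep nets: every map from the boundary of a simplex of dimension at most $k+1$ into $M$ can be filled in at zero loss. Theorem \ref{braid} shows where filling fails. If the data points braid nontrivially in a two-dimensional hidden layer as we go around a loop of minima, that loop bounds no disk of minima.

Kuditipudi et al.\ \cite{kuditipudi} constructed a special data set on which a two-layer ReLU net has disconnected minima, and Li, Ding and Sun \cite{li} constructed suboptimal basins for narrow nets. Theorem \ref{islands} shows that disconnected \emph{global} minima persist on an open set of data, at nearly the width that guarantees connectivity.

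Some cases remain. For exceptional labels, we obtain paths between global minima with loss below any $\epsilon>0$, but we do not show that $M$ itself is connected. Nguyen's theorem does give this in his setting. We also do not treat nets that narrow after their last wide layer and then widen again, or nonmonotone activations when the wide layer is not the last one.

\begin{thebibliography}{99}
\bibitem{benton} G. Benton, W. Maddox, S. Lotfi, A. G. Wilson, \emph{Loss surface simplexes for mode connecting volumes and fast ensembling}, ICML 2021.
\bibitem{cooper} Y. Cooper, \emph{The loss landscape of overparameterized neural networks}, arXiv:1804.10200.
\bibitem{dieck} T. tom Dieck, \emph{Algebraic Topology}, EMS, 2008.
\bibitem{draxler} F. Draxler, K. Veschgini, M. Salmhofer, F. Hamprecht, \emph{Essentially no barriers in neural network energy landscape}, ICML 2018.
\bibitem{dries} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge, 1998.
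\bibitem{fadell} E. Fadell, S. Husseini, \emph{Geometry and Topology of Configuration Spaces}, Springer, 2001.
\bibitem{fort} S. Fort, S. Jastrz\k{e}bski, \emph{Large scale structure of neural network loss landscapes}, NeurIPS 2019.
\bibitem{freeman} C. D. Freeman, J. Bruna, \emph{Topology and geometry of half-rectified network optimization}, ICLR 2017.
\bibitem{grw} S. Galatius, O. Randal-Williams, \emph{Homological stability for moduli spaces of high dimensional manifolds. I}, J. Amer. Math. Soc. 31 (2018).
\bibitem{garipov} T. Garipov, P. Izmailov, D. Podoprikhin, D. Vetrov, A. G. Wilson, \emph{Loss surfaces, mode connectivity, and fast ensembling of DNNs}, NeurIPS 2018.
\bibitem{kuditipudi} R. Kuditipudi et al., \emph{Explaining landscape connectivity of low-cost solutions for multilayer nets}, NeurIPS 2019.
\bibitem{li} D. Li, T. Ding, R. Sun, \emph{On the benefit of width for neural networks: disappearance of basins}, SIAM J. Optim. 32 (2022).
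\bibitem{lin} Z. Lin, P. Li, L. Wu, \emph{Exploring neural network landscapes: star-shaped and geodesic connectivity}, arXiv:2404.06391.
\bibitem{madden} L. Madden, C. Thrampoulidis, \emph{Memory capacity of two layer neural networks with smooth activations}, SIAM J. Math. Data Sci. 6 (2024).
\bibitem{milnor} J. Milnor, \emph{Construction of universal bundles, II}, Ann. of Math. 63 (1956).
\bibitem{nguyen19} Q. Nguyen, \emph{On connected sublevel sets in deep learning}, ICML 2019.
\bibitem{nguyen21} Q. Nguyen, \emph{A note on connectivity of sublevel sets in deep learning}, arXiv:2101.08576.
\bibitem{nbm} Q. Nguyen, P. Br\'echet, M. Mondelli, \emph{When are solutions connected in deep networks?}, arXiv:2102.09671.
\bibitem{pinkus} A. Pinkus, \emph{Approximation theory of the MLP model in neural networks}, Acta Numerica 8 (1999).
\bibitem{speissegger} P. Speissegger, \emph{The Pfaffian closure of an o-minimal structure}, J. Reine Angew. Math. 508 (1999).
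\bibitem{venturi} L. Venturi, A. Bandeira, J. Bruna, \emph{Spurious valleys in one-hidden-layer neural network optimization landscapes}, JMLR 20 (2019).
\end{thebibliography}

\end{document}
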